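\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\DeclareMathOperator\E{E}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\TV{TV}
\newcommand\mcN{{\mathcal N}}
\newcommand\mcO{{\mathcal O}}
\newcommand\mcW{{\mathcal W}}
\newcommand\mbR{{\mathbb R}}
\newcommand\vep{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{How Many Sparse Curves Make a Dense One?\\ The Cost of Faithful Imputation for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse functional data are imputed in the hope that any method for dense data can then be used. We determine how much data this takes. Call an imputation faithful if the completed records, together with their outcomes, are close in total variation to real dense records. Suppose that subject $i$ is seen at about $m_i$ of $M$ time points, under the Gaussian imputation model for functional generalized linear regression, with all parameters unknown. For sparse designs, and up to logarithmic factors, $k$ subjects can be completed faithfully if and only if $\sum_i m_i^2\gtrsim M^2(k+d)$. Here $d\le M$ is an explicit effective dimension determined by the smoothness of the curves. A bounded number of visits per subject therefore suffices to make every dense analysis valid at once, with one imputation and no variance correction. We also find the threshold for imputing basis scores, which does not involve $M$. The usual strategy of fitting the model and then drawing from it is provably wasteful: without smoothness it pays $kM$ where our procedure pays $k+M$.
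\end{abstract}

\section{Introduction}
Most tools of Functional Data Analysis, FDA, were designed for curves recorded on a fine grid, while most longitudinal studies see each subject a few times. Imputation is the natural link between the two. It would be ideal if an analyst could take the imputed curves, forget how they were made, and apply any dense method with its usual standard errors.

\citet{petrovich} pursued this goal with MISFIT, which fits a Gaussian model for the curve given the outcome and draws the missing values from it. They showed that this model is compatible with linear, logistic and other canonical regressions, and proved consistency for one estimator in the linear case. Valid inference turned out to be harder. With two points per curve, their nominal $5\%$ test rejected a true null hypothesis in $32\%$ of simulations. This raises a basic question. Can any imputation of sparse curves be valid for all later analyses, and how much data would it need?

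We answer this question for the MISFIT model. We construct an imputation that completes $k$ subjects, keeps their observed values, and has almost the same joint distribution as $k$ real dense records. Every test, confidence band and estimator computed from it thus behaves as it would on dense data. We then prove that no method can do this with substantially less data.

The resource that matters is $\sum_i m_i^2$, essentially the number of pairs of visits made by the same subject. On a grid of $M$ times, each completed curve costs about $M^2$ pairs. There is also a start-up cost of about $M^2d$ pairs, which must be paid even to complete one curve. Smoothness lowers the start-up cost but does not affect the cost per curve.

\subsection{Health Records}
The study behind MISFIT followed head growth in 74,428 children over three years. The number of visits ranged from 1 to 23 and rarely exceeded 10. Such data have many subjects and few visits, so theory in which the number of visits must grow says little about them.

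Our results allow one to trade subjects for density. Ignoring constants and logarithms, $75{,}000$ subjects with six visits at random times are worth about $2{,}000$ subjects seen monthly for three years. The results also rule out something that is routinely attempted. With $m$ visits per subject, at most a fraction of order $(m/M)^2$ of the sample can be completed faithfully. When $m\ll M$, completing everyone must invalidate some analysis.

\subsection{Previous Work}
Reconstruction by conditional expectation was popularized by \citet{yao}. Stochastic imputation of curves was developed by \citet{petrovich}, \citet{rao} and \citet{jiang}. The dependence of multiple imputation on the later analysis is a classical concern \citep{meng}. \citet{qi} bound the risk of learning from synthetic curves using the Wasserstein distance.

Sharp comparisons of sparse and dense designs have been made one target at a time: for means and covariances by \citet{cai} and \citet{zhang}, and for linear regression by \citet{yan}. We instead ask for all analyses at once, which is a question about deficiency in the sense of \citet{lecam}.

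The closest work in spirit is sample amplification \citep{axelrod}, where a complete sample is enlarged without learning its distribution. Sampling is also cheaper than learning under privacy constraints \citep{ghazi}. Reductions between models in total variation are studied by \citet{brennan}, who produce spiked covariance data, and by \citet{lou}. Our problem differs in that no input record is complete, and every output must be drawn conditionally on its own pattern of observed values. We credit specific tools where they are used.

\subsection{Organization}
Section \ref{s:meth} defines faithful imputation and describes the procedure. Section \ref{s:theory} states the results, and Section \ref{s:con} discusses their limits. All proofs are in the appendices.

\section{Methods}\label{s:meth}
\subsection{Setup and Notation}
Time runs over a grid $t=1,\dots,M$. For independent subjects $i=1,\dots,N$, let $Y_i$ be iid outcomes and $T_i=T(Y_i)$, with $T$ a known real function. The curve $X_i$ and the dense record $Z_i\in\mbR^M$ are
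\begin{equation}\label{e:model}
X_i(t)=f_0(t)+f_1(t)T_i+b_i(t),\qquad Z_i(t)=X_i(t)+\delta_{it}.
\end{equation}
The $b_i$ are iid centered Gaussian vectors, the $\delta_{it}$ are iid $\mcN(0,\sigma^2)$, and outcomes, $b_i$ and errors are independent. This is the imputation model of \citet{petrovich}. The functions $f_0,f_1$, the covariance of $b_i$, the variance $\sigma^2$ and the law of $Y_i$ are unknown.

The set of visits $O_i$ contains each time with probability $p_i=m_i/M$, independently of everything else. The numbers $m_i\in[1,M]$ are known and may be very unequal. We observe $Y_i$, $O_i$ and $\{Z_i(t):t\in O_i\}$. The first $k$ subjects are called \emph{recipients} and the others \emph{donors}.

A \emph{curve completion} is a randomized function of the data that returns $\hat Z_1,\dots,\hat Z_k$, with $\hat Z_i=Z_i$ on $O_i$. It is \emph{$\vep$-faithful} if, for every law in the model,
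\[
\TV\big(\{(Y_i,O_i,\hat Z_i)\}_{i\le k},\ \{(Y_i,O_i,Z_i)\}_{i\le k}\big)\le\vep,
\]
where $\TV$ is the total variation distance between the joint laws. The level, power or coverage of any procedure then differs from its dense value by at most $\vep$.

Fix an orthonormal basis $\phi_1,\dots,\phi_M$ of $\mbR^M$, such as the Fourier basis. The first $J$ scores are $\xi_i=M^{-1/2}(\phi_j^\top Z_i)_{j\le J}$, scaled as for $L^2[0,1]$. A \emph{score completion} returns $\hat\xi_1,\dots,\hat\xi_k$. It is $\vep$-faithful if $\{(Y_i,\hat\xi_i)\}_{i\le k}$ is always within $\vep$ of $\{(Y_i,\xi_i)\}_{i\le k}$.

We write $|\cdot|$ for the Euclidean norm or the size of a set. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\preceq$ is the semidefinite order. White noise means independent $\mcN(0,1)$ entries.

\subsection{A Rough Pilot Fit}\label{s:pilot}
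Put $V_i=(1,T_i,Z_i^\top)^\top$ and $S=\E V_iV_i^\top$. By \eqref{e:model}, the law of $V_i$ given $Y_i$ is $\mcN(0,S)$ conditioned on its first two coordinates being $(1,T_i)$. The ideal imputation is therefore a conditional draw from $\mcN(0,S)$.

We discard some donors and visits so that the remaining donors share one visit probability $p=m/M$. For such a donor let $w_t=1\{t\in O\}/p$ on the grid, and $w_t=1$ on the first two coordinates. As in \citet{lounici},
\[
\hat S_{st}=w_sw_tV_sV_t\quad(s\ne t),\qquad \hat S_{tt}=w_tV_t^2
\]
defines an observable and unbiased estimate of $S$.

Choose $d\le M$. Let $P$ project onto the span of the first two coordinates and $\phi_1,\dots,\phi_d$, and let $Q=I-P$. Average $\hat S$ over a first group of donors to get $\bar S$, and set
\[
\hat\sigma^2=\frac{\tr(Q\bar S)}{M-d},\quad W=(P\bar SP+\hat\sigma^2Q)^{-1/2},\quad A=WSW-I,\quad A^\circ=A-QAQ.
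\]
Terms involving $Q$ are dropped if $d=M$. For scores we take $d=J$ and work inside the range of $P$. Then $I$ means $P$, $Q=0$, and $W$ is zero on the complement.

The pilot makes the unknown matrix $A$ small in operator norm. That is far too weak to justify drawing from the fitted model, so the next two steps correct for $A$.

\subsection{Turning Estimation Error into Imputation Noise}\label{s:noise}
An imputation has to add noise anyway. If the estimation error has a known Gaussian law, it can serve as part of that noise. The same idea appears in stochastic gradient samplers \citep{ahn}. The following lemma gives the error such a law.

\begin{lemma}\label{l:gauss}
Let $\rho,R\ge1$, $0<\eta\le1/2$ and $\Lambda=\log\{(\rho+R)/\eta\}$. In any dimension, there is a randomized function of at most $C(\rho^2+R\sqrt\Lambda)\Lambda$ vectors, with $C$ absolute, that has the following property. If the inputs are iid copies of any $\zeta$ with $|\zeta|\le R$ and $\Cov(\zeta)\preceq\rho^2I$, then the output is within $\eta$ of $\mcN(\E\zeta,I)$ in total variation.
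\end{lemma}

The construction is in the spirit of exact subsampling for Markov processes \citep{bierkens}. \citet{chen} give high-accuracy samplers for more general targets, at a cost that involves the squared norm of the noise. Here we need $\rho^2+R$ in its place.

Apply the lemma to truncated copies of $\sqrt{n_0}\,W\hat SWP$ from a second group of donors. Up to a small error in total variation, this gives $AP$ plus $n_0^{-1/2}$ times white noise.

An observation $\mcN(\theta,v I)$ can be split into $s$ independent $\mcN(\theta,svI)$ observations, by adding $s$ iid $\mcN(0,svI)$ vectors with their average removed. Since $A^\circ=AP+(QAP)^\top$, one split in two, with pure noise in the remaining block, gives a noisy copy of $A^\circ$. Splitting again gives $(\ell+1)^2$ independent matrices
\[
G=\bar A+\omega\cdot\text{white noise},\qquad \bar A=4A^\circ,\qquad \omega^2=32(\ell+1)^2/n_0 .
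\]
The integers $n_0$ and $\ell$ are chosen in Appendix \ref{a:upper}.

Let $\tau^2=1/\{3(\ell+1)\}$. Suppose a matrix $U$ with $k$ columns is independent of $G$ and satisfies
\begin{equation}\label{e:budget}
\omega\|U\|\le\tau .
\end{equation}
Given $U$, the rows of $GU-\bar AU$ are iid $\mcN(0,\omega^2U^\top U)$. Adding iid rows $\mcN(0,\tau^2I-\omega^2U^\top U)$ to $GU$ produces exactly
\begin{equation}\label{e:oracle}
\bar AU+\tau\cdot\text{white noise}.
\end{equation}
The added noise cancels the dependence between recipients that a shared estimate would create.

\subsection{Computation of the Imputations}\label{s:comp}
Let $y_i=WV_i$. The observed coordinates of $V_i$ determine the projection $v_i^{0}$ of $y_i$ onto a known subspace $\mcO_i$, the image of those coordinate axes under $W^{-1}$. For scores we use only the first two coordinates. Let $\mcW_i=\mcO_i+\mathrm{range}(P)$. Let $\Pi_i$ project onto $\mcW_i$, and let $\Pi_i'$ project onto the orthogonal complement of $\mcO_i$ in $\mcW_i$. Define
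\[
\beta(z)=\frac z{4+z}=\sum_j\beta_jz^j,\qquad
\alpha(z)=\Big\{1+\beta(z)-\tau^2\sum_{j=0}^\ell z^{2j}\Big\}^{1/2}=\sum_j\alpha_jz^j .
\]
On the closed unit disc the expression in braces is within $2/3$ of $1$. Hence $\alpha$ is analytic there, its coefficients are real, and $|\alpha_j|,|\beta_j|\le2$.

A \emph{sweep} with input $v\in\mcW_i$ draws white noise $g$, sets $u_{\ell+1}=0$, and computes
\begin{equation}\label{e:sweep}
u_j=(\bar A\Pi_iu_{j+1}+\tau g_j)+\beta_jv+\alpha_jg,\qquad j=\ell,\dots,0 .
\end{equation}
The term in parentheses, in which $g_j$ is white noise, comes from \eqref{e:oracle}. It is computed for all $k$ recipients at once, with a fresh $G$ each time. Write $u_0(v)$ for the output. Using $\ell+1$ sweeps, set
\[
v_i^{s+1}=v_i^0+\Pi_i'u_0(v_i^s)\quad(0\le s<\ell),\qquad \hat y_i=v_i^\ell+(I-\Pi_i)u_0(v_i^\ell).
\]
The recursion is a matrix splitting sampler \citep{fox}. The completed record is read from $W^{-1}\hat y_i$, and a completed curve keeps its observed values. If any step is undefined, the missing values are set to zero.

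\section{Theory}\label{s:theory}
All results hold in finite samples. We first collect the conditions on the model.

\begin{assumption}\label{a:main}
For a known constant $K\ge2$, the following hold.
\begin{enumerate}
\item $1/K\le\sigma^2\le K$, and $\E X_i(t)^2\le K$ for all $t$.
\item $\Var(T_i)\ge1/K$ and $\E\exp(T_i^2/K)\le2$.
\item $\phi_j(t)^2\le K/M$ for all $j$ and $t$.
\item $\E X_iX_i^\top\preceq M\sum_j\lambda_j\phi_j\phi_j^\top$ for known $\lambda_1\ge\dots\ge\lambda_M\ge0$ with $\lambda_1\ge1/M$.
\end{enumerate}
\end{assumption}

The first two conditions fix the scale, and we take $K$ large enough that some outcome law satisfies the second. The third holds for trigonometric bases. The fourth describes smoothness, with $\lambda_j$ bounding the eigenvalues on the $L^2[0,1]$ scale. It does not require the $\phi_j$ to be eigenfunctions. It is vacuous when $\lambda_j\equiv K$, so curves with no smoothness are included. Define the effective dimension
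\[
d(x)=\max\{j\le M: j\lambda_j^2\ge x\},\qquad\max\emptyset=0 .
\]
In the next two theorems $0<\vep\le\vep_0$, where $\vep_0$ is absolute, and $c,C>0$ depend only on $K$ and $\vep$.

\begin{theorem}\label{t:curve}
Consider all laws satisfying Assumption \ref{a:main}, and suppose $m_i^2\le k+M$ for all $i$. Put $L=\log(3kM)$, $\bar m=\max_{i\le k}m_i$, and
\[
d^+=d\Big(\frac{c}{kM^2L}\Big),\qquad d^-=d\Big(\frac{C}{kM^2}\Big).
\]
\begin{enumerate}
\item If $\sum_{i=1}^Nm_i^2\ge CL^8M^2(k+d^++\bar m)$, the procedure of Section \ref{s:meth} is an $\vep$-faithful curve completion.
\item If any $\vep$-faithful curve completion exists, then $\sum_{i=1}^Nm_i^2\ge cM^2(k+d^-/L)$. The bound $\sum_im_i^2\ge cM^2k$ holds without the restriction $m_i^2\le k+M$.
\end{enumerate}
\end{theorem}

The term $\bar m$ matters only if a recipient expects more than $k+d^+$ visits. The lower bound does not use the requirement that observed values be kept, so it applies to every generator of synthetic curves.

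For example, let $\lambda_j\asymp j^{-a}$ with $a>1$, and let the $m_i$ be bounded. Up to logarithms, the necessary and sufficient number of subjects is
\[
N\asymp M^2\Big[k+\min\big\{M,\ (kM^2)^{1/(2a-1)}\big\}\Big].
\]
At Brownian smoothness, $a=2$, the first completed curve costs $M^{8/3}$ subjects. The average cost falls to $M^2$ once $k\ge M$. With no smoothness, the first curve costs as much as the first $M$ together.

Many analyses use only a few scores, and these can be much cheaper.

\begin{theorem}\label{t:score}
Let $1/M\le\lambda\le1/(3J)$. Consider all laws satisfying parts 1--3 of Assumption \ref{a:main} and $\Cov(\xi_i\mid Y_i)\succeq\lambda I$. Suppose $m_i\lambda\le1$ and $(m_i\lambda J)^2\le k+J$ for all $i$. Put $L=\log(3k/\lambda)$.
\begin{enumerate}
\item If $\lambda^2\sum_im_i^2\ge CL^8(k+J)$, the procedure of Section \ref{s:meth} is an $\vep$-faithful score completion.
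\item If any $\vep$-faithful score completion exists, then $\lambda^2\sum_im_i^2\ge c(k+J/L)$.
\end{enumerate}
\end{theorem}

These bounds are uniform in $M$, so the grid may be arbitrarily fine. A subject with $m$ visits is worth $(m\lambda)^2$ dense subjects, where $\lambda$ is the smallest variance that the analysis resolves.

Our last result shows that the usual form of imputation cannot reach the threshold, even in a simple submodel. Let $f_0=f_1=0$ and $\sigma^2=1$, and let $Z_i\sim\mcN(0,\Sigma)$ with $I\preceq\Sigma\preceq3I$. A \emph{fit-then-draw} rule computes from the donors a matrix $I\preceq\hat\Sigma\preceq3I$, which may be an estimate or a posterior draw. It then completes the recipients independently, using the conditional laws of $\mcN(0,\hat\Sigma)$.

\begin{theorem}\label{t:plug}
There are absolute constants $c,C>0$ with the following property. If $m_i\equiv m\le cM$, $k\ge C$, and a fit-then-draw rule is $0.1$-faithful on this submodel, then $Nm^2\ge cM^2\cdot kM$.
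\end{theorem}

On the same submodel Theorem \ref{t:curve} needs only $CL^8M^2(k+M)$ pairs. Up to logarithms, the saving is a factor of $\min(k,M)$.

\section{Conclusions}\label{s:con}
Imputation can carry every dense method over to sparse functional data, and we have found the sample size at which this becomes possible. The guarantee covers any later analysis, including generalized linear and additive fits, provided that the data follow \eqref{e:model}. The threshold is the price of serving all analyses. A single prespecified parameter can often be estimated more efficiently by a method designed for it.

Some limits should be stated. The bounds match only up to logarithms. We have not optimized constants or tested the procedure numerically. Visits are assumed to be unrelated to the curves and outcomes. Finally, when $m_i^2$ greatly exceeds $k+M$, one can discard visits and apply Theorem \ref{t:curve}, but we do not know the exact threshold for such dense designs.

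\appendix
\section{Some Technical Notes}
We use three standard facts, each with absolute constants. First, if $\Sigma,\Sigma'\succeq I/2$, then
\begin{equation}\label{e:tv}
\TV\big(\mcN(\mu,\Sigma),\mcN(\mu',\Sigma')\big)\le C\big(|\mu-\mu'|+\|\Sigma-\Sigma'\|_F\big),
\end{equation}
and the Kullback--Leibler divergence is at most the square of the right side.

Second, for independent centered symmetric $r\times r$ matrices $\Xi_i$ \citep{tropp},
\begin{equation}\label{e:tropp}
\E\Big\|\sum_i\Xi_i\Big\|^2\le C\log(2r)\Big\|\sum_i\E\Xi_i^2\Big\|+C\log^2(2r)\,\E\max_i\|\Xi_i\|^2 .
\end{equation}

Third, let $e^{-U_1}$ and $e^{-U_2}$ be densities on $\mbR$ with $U_1''\le a_1$ and $U_2''\ge a_2>0$. Then the increasing map that transports the first to the second is $\sqrt{a_1/a_2}$-Lipschitz \citep{caff,chewi}.

To treat Theorems \ref{t:curve} and \ref{t:score} together, set $\lambda=1/M$ in the former. In both cases $L=\log(3k/\lambda)$, and we write $q_i=m_i\lambda\le1$.

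\section{Proof of Lemma \ref{l:gauss}}
By rescaling, it suffices to produce $\mcN(\E\zeta,2I)$. Let $\nu=\lceil C_0(\rho^2+R\sqrt\Lambda)\rceil$, with $C_0$ a large absolute constant. Let $\bar\zeta$ be the average of the first $\nu$ inputs, and put $\theta=\E\zeta-\bar\zeta$. By McDiarmid's inequality, $|\theta|^2\le6R^2\Lambda/\nu$ except with probability $e^{-\Lambda}\le\eta/2$. Condition on such a $\bar\zeta$. For a fresh input, $h=(\zeta-\bar\zeta)/\nu$ satisfies
\begin{equation}\label{e:h}
\nu\E h=\theta,\qquad|h|^2\le4/(C_0^2\Lambda),\qquad\nu\E hh^\top\preceq(7/C_0)I .
\end{equation}

\emph{The process.} Fix a smooth odd function $\psi$ with two bounded derivatives, such that $\psi(u)=u$ for $|u|\le1/4$ and $|\psi(u)|\le\min(|u|,1/2)$. Let $\varphi$ be the standard normal density. Then $\varphi(w)\{1+\psi(h^\top w)\}$ is a density. Let $\mathcal T_h$ transport $\varphi$ to it, by an increasing map along $h$ and the identity on $h^\perp$. Along $h$, the negative logarithm of the new density has second derivative $1+O(|h|^2)$. The transport bound, applied to the map and to its inverse, gives
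\begin{equation}\label{e:kick}
\mathcal T_h(w)-\mathcal T_h(w')=(I+s\,hh^\top)(w-w')\quad\text{for some }s=s(h,w,w'),\ |s|\le C .
\end{equation}
Start $(x,w)$ from white noise and run the diffusion
\[
dx=w\,dt,\qquad dw=-(x+w)\,dt+\sqrt2\,dB .
\]
At the times of a Poisson process of rate $\nu$, replace $w$ by $\mathcal T_h(w)$, using a fresh input. At time $t_*=16\Lambda$, return $\bar\zeta+x$ plus independent white noise. More than $2\nu t_*$ jumps occur with probability at most $e^{-\nu t_*/3}\le\eta/8$, and in that case we stop and return zero.

\emph{An almost invariant law.} Let $\pi(x,w)=\varphi(x-\theta)\varphi(w)$. The diffusion is linear and preserves the standard normal law. It therefore acts on $\pi$ only by moving its mean, with initial velocity $(0,-\theta)$. Thus $\pi$ is in the domain of its forward generator on $L^1$, with image $-\pi\,\theta^\top w$. The jumps add a bounded operator, which sends $\pi$ to $\nu\pi\E_h\psi(h^\top w)$. By \eqref{e:h}, the full generator sends $\pi$ to
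\[
\nu\pi\,\E_h\{\psi(h^\top w)-h^\top w\}.
\]
By the Gaussian tail bound, this has $L^1$ norm at most $C\nu e^{-cC_0^2\Lambda}$. Markov semigroups contract $L^1$. So a copy of the process started from $\pi$ is, at time $t_*$, within $C\nu t_*e^{-cC_0^2\Lambda}$ of $\pi$. Since $\nu\le3C_0e^{2\Lambda}$, this is at most $\eta/8$ for large $C_0$.

\emph{Contraction.} Couple that copy with the actual process, using initial difference $(\theta,0)$ and the same Brownian motion, jump times and inputs. Let $(a,b)$ be the difference, and put
\[
\mathcal V=|a|^2+a^\top b+|b|^2\ge(|a|^2+|b|^2)/2 .
\]
Between jumps, $\dot a=b$ and $\dot b=-a-b$, so $\dot{\mathcal V}=-\mathcal V$. By \eqref{e:kick}, a jump increases $\mathcal V$ by at most $C\{(h^\top a)^2+(h^\top b)^2\}$. By \eqref{e:h}, the expected rate of increase from jumps is at most $\mathcal V/2$ for large $C_0$. Hence $\E\mathcal V_{t_*}\le4R^2e^{-t_*/2}$, and $\E|a_{t_*}|\le\eta/8$.

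After white noise is added, the total variation distance between the two outputs is at most $\E|a_{t_*}|$. Under $\pi$ the output is exactly $\mcN(\E\zeta,2I)$. The errors sum to less than $\eta$. \qed

\section{Proof of Theorems \ref{t:curve} and \ref{t:score}: Sufficiency}\label{a:upper}
Let $\eta$ be small. Here $C$ depends only on $K$, while $C_\eta$ may also depend on $\eta$. We show that the total error is at most $C\eta$, which is at most $\vep$ for a suitable $\eta$.

For curves, take $d=d^+$ with $c\le\eta^2$, and put $\kappa=k+d+\bar m$. For scores, put $\kappa=k+J$. Let $r=d+2$. Let $r'$ be the dimension of the working space, which is $M+2$ for curves and $r$ for scores.

\medskip\noindent\textbf{Step 1: selecting donors.}
The recipients contribute at most $k$ to $\sum q_i^2$. The $m_i$ fall into at most $2L$ dyadic ranges $[m,2m)$. Choose the range whose donors contribute most, and keep each of their visits with probability $m/m_i$. With $q=m\lambda$, this leaves at least $C_\eta L^7\kappa/q^2$ iid donors, where $C_\eta$ is as large as we wish. The restriction on the $m_i$ in either theorem gives
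\begin{equation}\label{e:sparse}
q^2rr'\le C\kappa .
\end{equation}
The quantities $r,r',\kappa$ and $1/q$ are all at most $Ck/\lambda$, so their logarithms are $O(L)$.

\medskip\noindent\textbf{Step 2: the pilot.}
Let $\Gamma$ project onto the $M$ grid coordinates, and denote blocks by subscripts. We have $P\Gamma\preceq K(p/q)S_{PP}$. For curves this follows from $S\succeq\sigma^2\Gamma$, and for scores from the lower bound on $\Cov(\xi_i\mid Y_i)$. So Lemma \ref{l:mom} below applies to $W_0=S_{PP}^{-1/2}$.

For $\Xi=W_0(\hat S-S)W_0$, the covariance bound in that lemma gives $\|\E\Xi^2\|\le Cr/q^2$. Use $n=\lceil C_\eta L^4\kappa/q^2\rceil$ donors. Then \eqref{e:tropp} and the moment bound, with $s\asymp\log(2n)$, give
\[
\E\|W_0(\bar S-S)W_0\|^2\le\frac{CLr}{nq^2}+\frac{CL^2r^2\log^6(2n)}{n^2q^2}\le\eta^3 .
\]
Hence, except with probability $\eta$,
\begin{equation}\label{e:pp}
(1-\eta)S_{PP}\preceq\bar S_{PP}\preceq(1+\eta)S_{PP}.
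\end{equation}

Suppose that $Q\ne0$. Write $QSQ=\sigma^2Q+C_Q$, where $C_Q$ is the compression of $\E X_iX_i^\top$ to the range of $Q$. By the definition of $d^+$,
\[
\|C_Q\|_F^2\le M^2\sum_{j>d}\lambda_j^2\le\frac{\eta^2}{kL}\sum_{j\le M}\frac1j\le\frac{\eta^2}k .
\]
Now $(\E\hat\sigma^2)Q$ is the multiple of $Q$ nearest to $QSQ$ in Frobenius norm. Lemma \ref{l:mom}(a) gives $(M-d)\Var(\hat\sigma^2)\le C/(np^2)\le\eta^3/k$. So $\|QSQ-\hat\sigma^2Q\|_F\le2\eta/\sqrt k$ except with probability $\eta$, and then $\hat\sigma^2\ge1/(2K)$.

Since $S-\sigma^2Q\succeq0$, its Schur complement gives $S_{QP}S_{PP}^{-1}S_{PQ}\preceq C_Q$. With $F=QAP$, these facts and \eqref{e:pp} yield
\begin{equation}\label{e:small}
\|QAQ\|_F+\|FF^\top\|_F\le C\eta/\sqrt k,\qquad\|A\|+\|A^\circ\|\le C\sqrt\eta\le1/8 .
\end{equation}
This also holds when $Q=0$. From now on, condition on a pilot with these properties. Then $W$ satisfies the hypotheses of Lemma \ref{l:mom}(b).

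\medskip\noindent\textbf{Step 3: the Gaussian observation.}
Take $\ell=\lceil C_\eta L\rceil$, and then $n_0=\lceil C_\eta L^4\kappa\rceil$ with a larger constant. By Lemma \ref{l:mom}, $\zeta=\sqrt{n_0}\,W\hat SWP$ has covariance at most $Cn_0/q^2$ in operator norm. The $L^s$ norm of $\|\zeta\|_F$ is at most $as^3$, where $a=C\sqrt{n_0rr'}/q$.

Replace $\zeta$ by zero when $\|\zeta\|_F>R=eas_0^3$, where $s_0=C_\eta L$. This has probability at most $e^{-s_0}$. The removed part therefore has second moment at most $Ca^2e^{-s_0/2}\le\eta^2$. So the mean moves by at most $\eta$, and we may take $\rho^2=Cn_0/q^2$. By \eqref{e:sparse}, the number of donors used by Lemma \ref{l:gauss} is at most
\[
C_\eta L\big(n_0/q^2+L^{7/2}\sqrt{n_0rr'}/q\big)\le C_\eta L^{7}\kappa/q^2 ,
\]
and these are available. At a cost of $C\eta$, we may assume that the matrices $G$ have exactly the law stated in Section \ref{s:noise}.

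\medskip\noindent\textbf{Step 4: replacing $A$ by $A^\circ$.}
Given $Y_i$, the vector $y_i$ has the law $\mcN(0,I+A)$ conditioned on two linear functionals of $Py_i$. Replace $A$ by $A^\circ$ in this description. This leaves the law of $(Y_i,Py_i)$ unchanged. It also preserves the mean of $Qy_i$ given $(Y_i,Py_i)$, and changes the conditional covariance by $QAQ$. By \eqref{e:tv} and \eqref{e:small}, the joint law of the $k$ recipients moves by at most $C\eta$.

We may therefore use the modified law for both the input and the target. Under it, $\E y_iy_i^\top=I+A^\circ$. The law of $y_i$ given $(Y_i,O_i,v_i^0)$ is $\mcN(0,I+A^\circ)$ conditioned on its projection onto $\mcO_i$.

\medskip\noindent\textbf{Step 5: the sweeps.}
Suppose for now that \eqref{e:oracle} is available whether or not \eqref{e:budget} holds. The recipients are then processed independently, and we drop the index $i$. On $\mcW$, put $A_1=\Pi A^\circ\Pi$ and $B=A_1(I+A_1)^{-1}=\beta(4A_1)$. We have $\|4A_1\|\le1/2$ and $\|B\|\le1/7$. Unrolling \eqref{e:sweep} gives
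\[
\Pi u_0=\sum_{j=0}^\ell(4A_1)^j\,\Pi(\beta_jv+\alpha_jg+\tau g_j).
\]
Given $v$, this is Gaussian. Up to matrix errors of operator norm $C2^{-\ell}$, its mean is $Bv$ and its covariance is
\[
\alpha(4A_1)^2+\tau^2\sum_{j=0}^\ell(4A_1)^{2j}=I+B .
\]
Put $B'=\Pi'B\Pi'$, acting on the range of $\Pi'$. Given the observed values, $\Pi'v^\ell$ is Gaussian. Up to matrix errors of the same order, its mean and covariance are
\[
(I-B')^{-1}\Pi'Bv^0\qquad\text{and}\qquad\sum_{s\ge0}B'^s(I+B')B'^s=(I-B')^{-1}.
\]
The precision matrix of $\mcN(0,I+A_1)$ is $I-B$. These are therefore the correct conditional mean and covariance of $\Pi'y$. Since $\E|y|^2\le2r'$, \eqref{e:tv} bounds the total error over all recipients by $Ck\sqrt{r'}\,2^{-\ell}\le\eta$.

It remains to draw $(I-\Pi)y$ given $\Pi y=v$. Since $I-\Pi\preceq Q$, we have
\[
(I-\Pi)A^\circ(I-\Pi)=0,\qquad F_1:=(I-\Pi)A^\circ\Pi=(I-\Pi)F .
\]
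The correct law on $\mcW^\perp$ is thus
\[
\mcN\big(F_1(I+A_1)^{-1}v,\ I-F_1(I+A_1)^{-1}F_1^\top\big).
\]
The last sweep returns
\[
(I-\Pi)u_0=4F_1\Pi u_1+(I-\Pi)(\tau g_0+\alpha_0g).
\]
The two terms are independent, because $\Pi u_1$ depends on $g$ only through $\Pi g$. The second is white noise on $\mcW^\perp$, because $\alpha_0^2+\tau^2=1$. Since $4\beta(z)/z=(1+z/4)^{-1}$, the first has mean within $C2^{-\ell}|v|$ of the correct one. Its covariance is at most $CF_1F_1^\top$.

The actual and correct covariances therefore differ by at most $C\|FF^\top\|_F\le C\eta/\sqrt k$ in Frobenius norm. Applying \eqref{e:tv} jointly to the $k$ recipients gives a total error of $C\eta$.

\medskip\noindent\textbf{Step 6: verifying \eqref{e:budget}.}
The actual algorithm can be coupled with the one in Step 5 until \eqref{e:budget} first fails. It is enough to bound the probability of failure for the latter.

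Except with probability $C\eta$, we have $\sum_{i\le k}T_i^2\le C_\eta k$ and $\max_{i\le k}\dim\mcW_i\le C_\eta(\kappa+L)$. These follow from Markov's inequality and a binomial tail bound. Condition on such values of $(Y_i,O_i)_{i\le k}$.

In any round, the columns $\Pi_iu_{j+1}$ of $U$ are independent and Gaussian. By the geometric series in Step 5, each is the image of $y_i$ and of white noise under linear maps of norm at most $C$. Hence column $i$ has covariance at most $C\Pi_i$, and its mean has norm at most $C(1+|T_i|)$. The matrix of means has norm at most $C_\eta\sqrt k$.

For a unit vector $x\in\mbR^k$, the centered part of $Ux$ is Gaussian. Its covariance has norm at most $C$ and trace at most $C_\eta(\kappa+L)$. Apply Gaussian concentration and a union bound, over a $1/2$-net of $5^k$ vectors $x$ and over the $(\ell+1)^2$ rounds. Except with probability $\eta$, this gives $\|U\|^2\le C_\eta\kappa L$ in every round, with a constant that does not depend on $n_0$.

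Condition \eqref{e:budget} reads $96(\ell+1)^3\|U\|^2\le n_0$, which holds by the choice of $n_0$. \qed

\begin{lemma}\label{l:mom}
Consider a donor with $p=m/M$, $m\ge1$ and $q=m\lambda\le1$.
\begin{enumerate}
\item[(a)] For symmetric $H$, $\Var\langle H,\hat S\rangle\le C\tr(HS_pHS_p)$, where $S_p=S+\Gamma/p$.
\item[(b)] Let $P'$ be $P$ or the identity of $\mbR^{M+2}$, with rank $r'$. Let $W=WP'$ be symmetric and commute with $P$. Suppose $\|WSW\|\le2$ and $\|W\Gamma W\|\le Cp/q$. Then the covariance operator of $W\hat SW$ has norm at most $C/q^2$, and
\[
\big(\E\|W\hat SWP\|_F^s\big)^{1/s}\le Cs^3\sqrt{rr'}/q\qquad(s\ge2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $V$ is a linear image of $(1,T_0,g)$, where $T_0$ is $T$ standardized and $g$ is independent white noise. It follows that $\|x^\top V\|_{L^s}\le C\sqrt{s\,x^\top Sx}$ for all $x$, and that $\Var(V^\top HV)\le C\tr(HSHS)$.

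Put $e_t=w_t-1$. These variables are independent and centered, vanish off the grid, and satisfy $\E|e_t|^s\le2p^{1-s}$. Expanding,
\[
\langle H,\hat S\rangle=V^\top HV+\sum_te_t\{2V_t(HV)_t-H_{tt}V_t^2\}+\sum_{t\ne u}e_te_uH_{tu}V_tV_u .
\]
By the Cauchy--Schwarz inequality, the second term has variance at most $Cp^{-1}\{\tr(HSH\Gamma)+\tr(H\Gamma H\Gamma)\}$. The third has variance at most $Cp^{-2}\tr(H\Gamma H\Gamma)$. This proves (a). The covariance bound in (b) follows because $\|WS_pW\|\le C/q$.

For the moments, write $\hat S=\tilde V\tilde V^\top-D$, where $\tilde V_t=w_tV_t$. The matrix $D$ is diagonal, with $0\le D_{tt}\le p^{-2}V_t^21\{t\in O\}$. Apply Rosenthal's inequality, whose constant is $O(s)$, conditionally on $V$. This gives
\[
\Big\|\sum_te_t\phi_j(t)V_t\Big\|_{L^s}\le Cs^{3/2}\big\{p^{-1/2}+M^{-1/2}(Mp^{1-s})^{1/s}\big\}\le Cs^{3/2}p^{-1/2},
\]
where the last step uses $m^{1/s}\le m^{1/2}$. Since $\|W\Gamma\|^2\le Cp/q$, the $L^s$ norms of $|W\tilde V|$ and $|PW\tilde V|$ are at most $Cs^{3/2}\sqrt{r'/q}$ and $Cs^{3/2}\sqrt{r/q}$. The Cauchy--Schwarz inequality now bounds the contribution of $\tilde V\tilde V^\top$.

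Finally, $|\phi_j^\top D\phi_l|\le K(Mp^2)^{-1}\sum_{t\in O}V_t^2$. The $L^s$ norm of $|O|$ is at most $Csm$, so this has $L^s$ norm at most $Cs^2/p$. Hence $\|WDWP\|_F\le C(p/q)\|P'DP\|_F$ has $L^s$ norm at most $Cs^2\sqrt{rr'}/q$.
\end{proof}

\section{Proof of Theorems \ref{t:curve} and \ref{t:score}: Necessity}
Take $f_0=f_1=0$ and $\sigma^2=1$, and fix the law of $Y_i$. The outcomes then carry no information. Let $P_J$ project onto $\phi_1,\dots,\phi_J$, and let $\Phi$ have columns $\phi_1,\dots,\phi_n$ for some $n\le J$. For symmetric $H$ with $\|H\|\le1$, put
\[
\Sigma_H=\Cov(Z_i)=I+2\gamma P_J+\gamma\Phi H\Phi^\top,\qquad\vartheta=\frac\gamma{1+2\gamma}\le\frac12 .
\]
For scores, take the given $J$ and $\gamma=M\lambda$, so that $\vartheta\ge1/3$. For curves, we choose $J$ below and take $\gamma=\min(1,M\lambda_J)/3$, so that $\vartheta\ge\min(1,M\lambda_J)/5$.

In both cases $\gamma P_J\preceq\Sigma_H-I\preceq3\gamma P_J$ and $3\gamma J\le M$, so these laws belong to the model. Also $\gamma p_i\le3\vartheta q_i$. A faithful completion yields $k$ vectors whose joint law is within $\vep$ of that of
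\[
x_i=\Phi^\top Z_i/\sqrt{1+2\gamma}\ \overset{iid}{\sim}\ \mcN(0,I+\vartheta H).
\]

\medskip\noindent\textbf{The cost per curve.}
Take $n=1$, and for curves take $J=1$. Then $\vartheta\ge1/5$. Compare $H=0$ with $H=k^{-1/2}$. The two laws of $\sum x_i^2$ are $\chi_k^2$ and $(1+\vartheta/\sqrt k)\chi_k^2$. Their distance increases with $\vartheta$, is positive for each $k$, and stays away from zero as $k\to\infty$ by the central limit theorem. So it exceeds an absolute $c_0>0$. Set $\vep_0=\min(c_0/4,0.1)$.

The two laws of the sparse data must then be at least $c_0/2$ apart. Their Kullback--Leibler divergence is at most
\[
\frac{C\gamma^2}k\sum_i\E\Big\{\sum_{t\in O_i}\phi_1(t)^2\Big\}^2\le\frac{C\gamma^2}k\sum_i\Big(p_i^2+\frac{Kp_i}M\Big)\le\frac Ck\sum_iq_i^2 .
\]
Pinsker's inequality gives $\sum q_i^2\ge ck$.

\medskip\noindent\textbf{The start-up cost.}
For curves, take $J=d^-$. We must show that $\sum q_i^2\ge cJ/L$. By the previous bound, we may assume that $J$ exceeds a large constant, that $k<J/2$, and that $\sum q_i^2\le J$. The restriction on the $m_i$ then gives $q_i^2\le2/J$. Let $n=2\lfloor J/2\rfloor$. The quantity $kn\vartheta^2$ exceeds any prescribed absolute constant; for curves this uses the definition of $d^-$.

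Draw $H$ by conjugating $\mathrm{diag}(I_{n/2},-I_{n/2})$ with a uniform orthogonal matrix. Then $H^2=I$ and $\tr H=0$. Given $H$, the matrix $F_0=k^{-1}\sum x_ix_i^\top$ satisfies
\[
\E\tr F_0=n,\quad\E\|F_0\|_F^2\le Cn^2/k,\quad\E\langle H,F_0\rangle=\vartheta n,\quad\Var\langle H,F_0\rangle\le5n/k .
\]
So, for an absolute $C_1$, the following hold with probability at least $0.7$:
\[
\|F_0\|_*\le10n,\qquad\|F_0\|_F^2\le C_1n^2/k,\qquad\langle H,F_0\rangle\ge\vartheta n/2 .
\]
Compute the same matrix from the completed data, and replace it by zero if either norm bound fails. Call the result $\hat F$, and put $f=\langle H,\hat F\rangle$. Faithfulness gives
\begin{equation}\label{e:big}
\E f^2\ge\vartheta^2n^2/8 .
\end{equation}

We bound $\E f^2$ from above by integrating by parts, as in the van Trees inequality \citep{gill}. Here this is done on the orthogonal group, and the score is measured in operator norm.

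For $a<b$, let $\Omega=\Omega_{ab}$ have entries $1$ at $(a,b)$, $-1$ at $(b,a)$, and zero elsewhere. Let $D_\Omega$ differentiate along $H\mapsto e^{s\Omega}He^{-s\Omega}$, and let $[\cdot,\cdot]$ denote the commutator. Direct calculation gives $\sum\Omega^2=-(n-1)I$ and $\sum\Omega H\Omega=H-(\tr H)I$. Hence $\sum[\Omega,[\Omega,H]]=-2nH$. For fixed $\hat F$, it follows that
\[
D_{\Omega_{ab}}f=-2[H,\hat F]_{ab},\qquad\sum_{a<b}D_{\Omega_{ab}}^2f=-2nf .
\]

Let $\mathcal L_H$ be the likelihood of the sparse data, and let $\Psi$ be the gradient of $\log\mathcal L_H$ in $H$. Fix the data and the randomization. By invariance, $D_\Omega(f\cdot D_\Omega f\cdot\mathcal L_H)$ integrates to zero over $H$. Sum over $a<b$, and integrate over the data and the randomization. This gives
\begin{align*}
2n\E f^2&=2\E\|[H,\hat F]\|_F^2+2\E\big\{f\,\langle[H,\hat F],[H,\Psi]\rangle\big\}\\
&\le8\E\|\hat F\|_F^2+8\E\big\{|f|\,\|\hat F\|_*\|\Psi\|\big\}.
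\end{align*}
Thus $\E f^2\le C_2n/k+C_2\E\|\Psi\|^2$ for an absolute $C_2$. Since $kn\vartheta^2$ is large, \eqref{e:big} implies
\begin{equation}\label{e:score}
\E\|\Psi\|^2\ge c\vartheta^2n^2 .
\end{equation}

It remains to bound the score. Let $\Phi_i$ contain the rows of $\Phi$ in $O_i$, and let $\Sigma_i\succeq I$ be the corresponding block of $\Sigma_H$. Then $\Psi=(\gamma/2)\sum_i\Xi_i$, where
\[
\Xi_i=z_iz_i^\top-G_i,\qquad z_i\mid O_i\sim\mcN(0,G_i),\qquad G_i=\Phi_i^\top\Sigma_i^{-1}\Phi_i\preceq\Phi_i^\top\Phi_i .
\]
Given $H$, the $\Xi_i$ are independent and centered. The rows of $\Phi$ have squared norm at most $Kn/M$, so
\[
\E\Xi_i^2=\E\{(\tr G_i)G_i+G_i^2\}\preceq2(p_i^2n+Kp_in/M)I\preceq Cp_i^2nI .
\]
Also $\E\|\Xi_i\|^8\le C\E(\tr G_i)^8\le C(p_in)^8$, since $\E|O_i|^8\le Cm_i^8$. Apply \eqref{e:tropp}, bounding the maximum by the sum of eighth powers. With \eqref{e:score} and $\gamma p_i\le3\vartheta q_i$, we obtain
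\[
c\le\frac{\log(2n)}n\sum_iq_i^2+\log^2(2n)\Big(\sum_iq_i^8\Big)^{1/4}.
\]
We have $\sum q_i^8\le(2/J)^3J$, so the last term is below $c/2$ for large $J$. Hence $\sum q_i^2\ge c'J/\log(2J)$. Since $\log(2J)\le L$, the proof is complete. \qed

\section{Proof of Theorem \ref{t:plug}}
We first show that faithfulness forces $\hat\Sigma$ to be accurate in Frobenius norm. Condition on $\hat\Sigma$, and put $\Delta=\|\hat\Sigma-\Sigma\|_F$ and $p=m/M$. Given its visits $O$, a completed record $\hat Z$ is centered Gaussian with covariance
\[
\Sigma^O=\hat\Sigma+R(\Sigma-\hat\Sigma)_{OO}R^\top,\qquad R=\hat\Sigma_{\cdot O}\hat\Sigma_{OO}^{-1},\qquad\|R\|\le3 .
\]
Thus $\|\Sigma^O\|\le21$. For small $p$, we also have $\E\|\Sigma^O-\hat\Sigma\|_F^2\le81p\Delta^2\le\Delta^2/4$.

The matrix $D=\hat Z\hat Z^\top-\Sigma$ therefore satisfies $\Delta/2\le\|\E D\|_F\le2\Delta$. By conditioning on $O$, its covariance operator is the sum of an operator of norm at most $C$ and a positive operator of trace at most $\Delta^2/4$.

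Let $U$ be the inner product of the averages of $D$ over two disjoint groups of $\lfloor k/2\rfloor$ recipients. Given $\hat\Sigma$,
\[
\E U\ge\Delta^2/4,\qquad\Var U\le C\{(\Delta^2+\Delta^4)/k+M^2/k^2\}.
\]
If $k$ and $C_1$ are large and $\Delta^2\ge C_1M/k$, then $U\ge C_1M/(8k)$ with conditional probability at least $0.9$. For real records, $\E U=0$ and $\Var U\le CM^2/k^2$, so the same event has probability at most $0.1$. Faithfulness gives
\begin{equation}\label{e:frob}
\Pr\big(\|\hat\Sigma-\Sigma\|_F^2\ge C_1M/k\big)\le0.2/0.9<1/4
\end{equation}
for every $\Sigma$ in the submodel.

Since $M\ge1/c$, we may assume that $M$ is large. There are $e^{c'M^2}$ symmetric matrices $H$ with zero diagonal, other entries $\pm1$, norms $\|H\|\le C\sqrt M$, and pairwise Frobenius distances at least $c'M$. Indeed, independent random sign matrices are so separated with high probability by Hoeffding's inequality, and most of them satisfy the norm bound.

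Put $\Sigma_H=2I+sH$ with $s^2=C_2/(kM)$. For large $C_2$, these matrices are more than $2\sqrt{C_1M/k}$ apart. For large $k$, they lie in the submodel. Their diagonals agree, so the Kullback--Leibler divergence between any two laws of the data is at most $CNp^2s^2M^2$. By \eqref{e:frob} and Fano's inequality, this bound must be at least a constant times $M^2$. Hence $Np^2\ge ckM$, as claimed. \qed

\end{document}
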